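\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Len}{\mathrm{Len}_n}

\title{Optimal Off-Policy Interval Estimation with\\ Unstable Lipschitz Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz continuity gives provably correct intervals for off-policy evaluation in continuous state spaces. However, $L$-Lipschitz dynamics guarantee a Lipschitz value function only when $\gamma L<1$, where $\gamma$ is the discount factor. This rules out unstable systems at long horizons. We determine the optimal exponent of the interval length for every $\gamma$ and every $L>1$. Suppose we observe $n$ trajectories in dimension $d$, with action probability ratios at most $K$ and bounded state distribution ratios. Put $\theta=\log(1/\gamma)/\log L$ and $\varphi=\log(1/\gamma)/\log K$. The minimax length is $n^{-\alpha+o(1)}$, where
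\[
\alpha=\min\Big\{\frac12,\ \varphi+\frac{\min\{\theta,(1-2\varphi)_+\}}{d}\Big\}.
\]
At long horizons this is the sum of the importance sampling exponent $\varphi$ and the model-based exponent $\theta/d$. A polynomial-time method attains it by stitching trajectory segments through optimal assignments. The lower bound holds with deterministic transitions and nearly identical state distributions under the two policies. For noise-free systems we also find the exact exponent when the behavior policy is unknown, and attain it with an interval that requires no Lipschitz constant.
\end{abstract}

\section{Introduction}

In many applications of reinforcement learning, a new policy must be assessed before it is run. Off-policy evaluation (OPE) does this using trajectories logged by another policy. When a wrong decision is expensive, the assessment should be an interval that is guaranteed to contain the expected reward.

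\citet{tang} construct such intervals for deterministic continuous systems by optimizing over the Lipschitz Q-functions that agree with the data. Their intervals have length of order $n^{-1/d}$ on well-spread data. To obtain a Lipschitz constant from the dynamics they require $\gamma L<1$, and for this reason they lower $\gamma$ to $0.75$ in their HIV experiment. If nearby states can move apart, the condition fails at all sufficiently long horizons. How short can a correct interval be then?

Two familiar approaches give partial answers. To reach accuracy $\epsilon$, we must account for the first $H=\log(1/\epsilon)/\log(1/\gamma)$ rewards. At long horizons, importance sampling does this with about $K^H$ trajectories. A Lipschitz model must be accurate to $L^{-H}$, which takes about $L^{dH}$ trajectories. One might hope to avoid both exponentials when the state distributions of the two policies are close, as marginalized importance sampling aims to do \citep{liu}.

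We show that, for $\gamma$ near one, the number of trajectories that is necessary and sufficient as $\epsilon\to0$ is
\[
\exp\Bigg(\frac{(1+o(1))\,H}{\frac1{\log K}+\frac1{d\log L}}\Bigg).
\]
This is exponentially smaller than both costs above, and it is their square root when $K=L^d$. It is still exponential in $H$, even if the two state distributions agree to within one percent at every time. The formula is the long-horizon case of Theorem~\ref{thm:main}, which gives the minimax exponent at every discount factor and allows random rewards and transitions. When $1<L<1/\gamma$ and $d\ge3$, the exponent is strictly larger than $1/d$, so trajectories help in the stable regime too.

Our method replays the target policy exactly for as long as the data allow. It then continues each replayed trajectory by matching it to short logged segments. The observed matching costs give a finite-sample interval whose validity needs no state coverage assumption. For noise-free systems, Theorem~\ref{thm:det} gives the exact price of not knowing the behavior policy, and Proposition~\ref{pro:adapt} removes the need to know $L$.

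\medskip\noindent\textbf{Related Work}\quad
Importance sampling gives point estimates and intervals without smoothness \citep{precup,thomas15}. Doubly robust estimators combine it with a model \citep{jiang}, and \citet{thomas16} switch from importance sampling to a model partway through a trajectory. The idea of switching is theirs; we determine the best rate that any method can achieve. Guarantees with polynomial horizon dependence rely on further assumptions about value functions or density ratios \citep{liu,feng,kallus,laan}.

The closest algorithm is the model-free Monte Carlo method of \citet{fonteneau}. It stitches single transitions greedily, without replacement, and is analyzed through the sparsity of the sample. Replay by rejection sampling appears in \citet{li11} and \citet{mandel}. Our validity proof has the same form as that of \citet{li26}, who bound the error of forward reweighting by observed matching losses and a concentration term. Our additions are matching in blocks and a coupling argument that controls the losses at the optimal rate.

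Lipschitz MDPs are a standard model \citep{rachelson,asadi}. Their value functions are known to be H\"older continuous when $\gamma L>1$ \citep{maran23}, and their online regret can be exponential in the horizon \citep{maran24}. Offline lower bounds under value realizability are given by \citet{zanette}, \citet{foster} and, for trajectories, \citet{jia}. Like the last two, we hide which states the target policy visits. We must do so within Lipschitz dynamics and without losing in the exponent. \citet{hu} obtain overlap-dependent minimax exponents in partially observed models. To our knowledge, the minimax exponent for Lipschitz MDPs was not previously known.

\section{Background and Problem Settings}

\textbf{Markov Decision Process}\quad
The state space is $\mathcal S=[0,1]^d$ with the sup norm $|\cdot|$. The action space is any measurable space with at least two actions. Taking action $a$ in state $s$ produces a reward in $[0,1]$ and a next state, both possibly random. The initial state has an unknown law $\mu_0$. For a stationary target policy $\pi$ and $\gamma\in(0,1)$, we want
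\[
R^\pi=\sum_{H\ge0}\gamma^HR_H,\qquad R_H=\E_\pi[r_H].
\]
Write $r^\pi(s)$ and $P^\pi(\cdot|s)$ for the mean reward and the law of the next state when $a\sim\pi(\cdot|s)$.

\medskip\noindent\textbf{Lipschitz Dynamics and Coverage}\quad
We observe $n$ independent trajectories that start from $\mu_0$ and follow a stationary behavior policy $\pi_b$. Let $\mu_t$ and $\nu_t$ be the laws of $s_t$ under $\pi$ and $\pi_b$. Fix $L,K,C>1$, and let $W_1$ be the Wasserstein distance. The class $\mathcal M$ consists of all problems that satisfy the following conditions.
\begin{itemize}
\item[(A1)] $|r^\pi(s)-r^\pi(\tilde s)|\le|s-\tilde s|$ and $W_1(P^\pi(\cdot|s),P^\pi(\cdot|\tilde s))\le L|s-\tilde s|$ for all $s,\tilde s$.
\item[(A2)] $\pi(\cdot|s)\le K\pi_b(\cdot|s)$ for all $s$.
\item[(A3)] $\mu_t\le C\nu_t$ for all $t$.
\end{itemize}
Only the closed-loop system has to be Lipschitz. By (A1), the function
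\begin{equation}\label{eq:f}
f_j(s)=\E_\pi[r_j\mid s_0=s]
\end{equation}
is $L^j$-Lipschitz and takes values in $[0,1]$. We set
\[
\theta=\frac{\log(1/\gamma)}{\log L},\qquad \theta_1=\min\{\theta,1\},\qquad \varphi=\frac{\log(1/\gamma)}{\log K}.
\]
The condition $\gamma L<1$ is the same as $\theta>1$.

\medskip\noindent\textbf{Off-Policy Interval Estimation}\quad
Fix $\delta\in(0,0.1]$. An interval is \emph{valid} on a class if it contains $R^\pi$ with probability at least $1-\delta$ for every problem in the class. The minimax length is
\[
\Len(\mathcal M)=\inf_{I\text{ valid on }\mathcal M}\ \sup_{\mathcal M}\ \E|I|.
\]
The policy $\pi$ is always known, and $\pi_b$ is known until Section~\ref{sec:practical}. Our methods read $O(\log n)$ steps of each trajectory. Our lower bounds allow infinite trajectories. Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ depend only on $\gamma$, $\delta$ and the parameters of the class.

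\section{Main Method}

\subsection{Motivation and Replay Framework}

Take the segment of a logged trajectory that starts at time $t$ and has $\ell$ transitions. \emph{Accept} it with probability
\[
\prod_{u=t}^{t+\ell-1}\frac1K\,\frac{d\pi(\cdot|s_u)}{d\pi_b(\cdot|s_u)}(a_u).
\]
By a change of measure, acceptance has probability $K^{-\ell}$ whatever the starting state. An accepted segment starts from $\nu_t$ and then evolves exactly as under $\pi$.

Since $\nu_0=\mu_0$, accepted prefixes of length $t$ give about $n/K^t$ exact samples from $\mu_t$. To continue them, we jump to the starts of other accepted segments. A jump has size about $n^{-1/d}$, and the dynamics magnify it by up to $L$ per step. We should therefore be able to estimate $R_H$ with error about
\begin{equation}\label{eq:goal}
\sqrt{K^t/n}+L^{H-t}n^{-1/d},
\end{equation}
and we may choose a different $t$ for each $H$.

The difficulty is that (A3) concerns the true process. A stitched trajectory may drift to a region with few data. Returning to the data can then double its distance from the true process. If we stitch at every step, this turns $L$ into $2L$ and gives the wrong exponent. We therefore stitch once every $m\approx\sqrt{\log n}$ steps. This shrinks the pool of segments by $K^m$ and causes $O(\log n/m)$ doublings. Both losses are $n^{o(1)}$.

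\subsection{Stitching by Optimal Assignment}

For $n\ge5$, set
\[
\bar H=\Big\lceil\frac{\log n}{2\log(1/\gamma)}\Big\rceil,\quad B=\bar H+3,\quad n'=\lfloor n/B\rfloor,\quad m=\lceil\sqrt{\log n}\,\rceil,
\]
\[
N=\Big\lfloor\frac{n'}{2K^m}\Big\rfloor,\qquad p_t=\Big\lfloor\frac{n'}{K^{\max\{t,m\}}\log^2n}\Big\rfloor .
\]
Note that $\gamma^{\bar H}\le n^{-1/2}$. Split the data into $B$ batches of $n'$ trajectories.

\medskip\noindent\textbf{Algorithm 1 (Stitched Replay).} For each $t=0,\dots,\bar H$, perform the following run.
\begin{enumerate}
\item From batch $0$, take the first $p_t$ accepted prefixes of length $t$. Call them \emph{particles}.
\item For $k=0,1,\dots$, while $t_k:=t+km<\bar H$, take from batch $k+1$ the first $N$ accepted segments of length $m$ that start at time $t_k$. Assign the particles to distinct segments so as to minimize the average distance $c_k$ from the end of a particle to the start of its segment. Break ties by a fixed rule on the indices. Append the assigned segments to the particles.
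\item For $H<\bar H$, let $I_{H,t}$ be the interval centered at the particles' average reward at time $H$, with radius
\begin{equation}\label{eq:radius}
\sqrt{\frac{B\log(2B^2/\delta)}{2p_t}}+\sum_{k:\,t_k\le H}L^{H-t_k}c_k .
\end{equation}
\end{enumerate}
If $p_t=0$ or some batch has too few accepted segments, the run fails and sets $I_{H,t}=[0,1]$ for all $H$. Finally, return the sum of intervals
\[
I=\sum_{H<\bar H}\gamma^HI_H+\Big[0,\frac{\gamma^{\bar H}}{1-\gamma}\Big],\qquad I_H=[0,1]\cap\bigcap_tI_{H,t}.
\]

The algorithm solves $O(\log^2n)$ assignment problems, so it runs in polynomial time. It does not use $C$.

\begin{pro}\label{pro:valid}
Under (A1) and (A2), $\PP(R^\pi\in I)\ge1-\delta$.
\end{pro}

\subsection{Convergence Analysis}

Coverage is needed only to show that the matching costs are small.

\begin{pro}\label{pro:cost}
Assume (A1)--(A3) and let $n$ be large. Conditionally on run $t$ not failing,
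\[
\E c_k\le(2L^m)^k\,w,\qquad w:=(2+4C\log_2N)\,N^{-1/d}.
\]
\end{pro}

The proof couples each particle to a true trajectory of $\pi$. The true trajectories can be matched cheaply to the data, and the optimal assignment does at least as well as copying their matching. This gives \eqref{eq:goal} up to a factor $n^{o(1)}$. The intersection over $t$ then selects the best prefix length for each reward.

\begin{thm}\label{thm:upper}
Uniformly over $\mathcal M$, Algorithm 1 satisfies $\E|I|\le n^{-\alpha}e^{O(\sqrt{\log n})}$, where
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{\frac12,\ \varphi+\frac{\min\{\theta,(1-2\varphi)_+\}}d\Big\}.
\end{equation}
\end{thm}

These three results are proved in Appendix~\ref{app:upper}.

\subsection{Tightness of the Bounds}

\begin{thm}\label{thm:main}
For every $d\ge1$, $\gamma\in(0,1)$ and $L,K,C>1$, and all large $n$,
\[
n^{-\alpha}(\log n)^{-O(1)}\le\Len(\mathcal M)\le n^{-\alpha}e^{O(\sqrt{\log n})}.
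\]
The lower bound uses only two actions, deterministic transitions and state-independent policies. When $\alpha<1/2$, it also holds if $\mu_0$ is known.
\end{thm}

For $\gamma$ near one, $\alpha=\varphi+\theta/d$, which gives the sample size stated in the introduction. The exponent is the same for every $C>1$. Thus a bound on the state distribution ratio, however close to one, does not remove the curse of horizon from this class.

The hard problems, constructed in Appendix~\ref{app:lower}, store one bit of the state as a displacement of size about $n^{-1/d}$. The state moves along one of many parallel tracks for about $\log_Kn$ steps. At each step the target action either flips the bit or keeps it, according to a hidden rule. The other action changes tracks. The data reveal some flips, but with high probability they do not reveal all flips on any one track, so the parity stays hidden. At the end, an unstable equilibrium magnifies the bit into a reward. The first phase discounts this reward by $n^{-\varphi}$ and the second by $n^{-\theta/d}$.

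\section{Practical Considerations}\label{sec:practical}

Algorithm 1 uses the behavior policy and the constant $L$. We now consider dropping these inputs for \emph{noise-free} problems. In such a problem $\pi$ is deterministic, and the action $\pi(s)$ produces a deterministic reward $r(s)$ and next state $T(s)$.

\subsection{Unknown Behavior Policies}

Let $e(s)=\pi_b(\pi(s)|s)$, which is at least $1/K$ by (A2). For $\kappa\in[0,1]$, let $\mathcal D_\kappa$ be the class of noise-free problems in $\mathcal M$ in which $\pi_b$ is unknown and
\begin{equation}\label{eq:holder}
|e(s)-e(\tilde s)|\le|s-\tilde s|^\kappa\qquad(s\ne\tilde s).
\end{equation}
For $\kappa=0$ this is no restriction. Let $\mathcal D_\infty$ be the noise-free class with $\pi_b$ known and \eqref{eq:holder} omitted.

\begin{thm}\label{thm:det}
For $\kappa\in[0,1]\cup\{\infty\}$, we have $\Len(\mathcal D_\kappa)=n^{-\alpha_\kappa+o(1)}$, where
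\[
\alpha_\kappa=\min\Big\{\frac12,\ \frac{\theta_1}d+\min\Big\{\varphi,\frac\kappa d\Big\}\Big\}.
\]
\end{thm}

With an arbitrary unknown behavior policy, the model-based exponent $\theta_1/d$ cannot be improved. Once $\kappa\ge d\varphi$, knowing the behavior policy does not change the exponent, and this threshold tends to zero as $\gamma\to1$. Comparing with \eqref{eq:alpha}, we also see that noise does not change the exponent when $\theta+2\varphi\le1$.

\subsection{On Estimating the Lipschitz Constant}

\citet{tang} point out that data cannot bound a Lipschitz constant from above, so empirical constants may give invalid intervals. We use empirical constants only to fit a model. The width of the interval is set by the model's Bellman residuals on held-out data.

\begin{pro}\label{pro:adapt}
Fix $K$, $C$ and $\kappa$. There is an interval, not depending on $L$, that is valid on the class obtained from $\mathcal D_\kappa$ by dropping (A1). For every $L>1$, its expected length on $\mathcal D_\kappa$ is at most $n^{-\alpha_\kappa+o(1)}$.
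\end{pro}

The proof is in Appendix~\ref{app:det}. This interval needs $C$ but not $L$, whereas Algorithm 1 needs $L$ but not $C$.

\section{Conclusion}

We have determined the minimax exponent of off-policy interval estimation for Lipschitz MDPs with $L>1$, on both sides of the threshold $\gamma L=1$. At long horizons, the exponents of importance sampling and of modeling add, and no method does better. The results are sharp only up to subpolynomial factors, and we have not tested the methods numerically. Unlike the intervals of \citet{tang}, ours need independent trajectories and hold with probability $1-\delta$. The exponent for noisy systems with an unknown behavior policy remains open, as does the case $L\le1$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

A \emph{cube of level $j$} is one of the $2^{jd}$ dyadic cubes of side $2^{-j}$ that partition $\mathcal S$. We use the theorem of \citet{mcshane}: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Clipping the extension to an interval preserves the constant. In the sup norm, this applies coordinatewise to maps into $\mathcal S$.

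\section{Proofs for Stitched Replay}\label{app:upper}

Fix a run $t$, write $p=p_t$, and condition on acceptance indicators for which it does not fail. The run uses at most one segment from each logged trajectory. Hence the accepted segments are independent and have the laws described in Section 3.1.

Let $X_{k,i}$ be the position of particle $i$ at time $t_k$ before its jump, and let $Y_{k,i}$ be the start of its assigned segment. The assignment reads only the starts of the new segments. Given earlier batches and these starts, the assigned segments are therefore independent trajectories of $\pi$ from the points $Y_{k,i}$.

\subsection{Validity}

\begin{proof}[Proof of Proposition~\ref{pro:valid}]
Write $\langle\cdot\rangle$ for the average over particles. Suppose $t_q\le H<t_q+m$. With $f_j$ as in \eqref{eq:f},
\begin{align*}
\langle r_H\rangle-R_H={}&\sum_{k\le q}\big\langle f_{H-t_k}(Y_k)-f_{H-t_k}(X_k)\big\rangle
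+\big\langle f_{H-t}(X_0)-R_H\big\rangle\\
&+\sum_{k<q}\big\langle f_{H-t_{k+1}}(X_{k+1})-f_{H-t_k}(Y_k)\big\rangle+\big\langle r_H-f_{H-t_q}(Y_q)\big\rangle .
\end{align*}
The first sum is at most $\sum_{k\le q}L^{H-t_k}c_k$ in absolute value. The rest is a sum of at most $Bp$ martingale differences, each conditionally confined to an interval of length $1/p$. By the Hoeffding--Azuma inequality, its absolute value exceeds $x$ with probability at most $2e^{-2px^2/B}$. For $H<t$ there are no jumps, and Hoeffding's inequality gives the same bound.

By \eqref{eq:radius}, $\PP(R_H\notin I_{H,t})\le\delta/B^2$. A union bound over $(H,t)$ completes the proof.
\end{proof}

\subsection{Matching Costs}

The next lemma uses dyadic matching, a standard device in the tradition of \citet{akt}. Its point is that the cost depends on the size of the larger sample.

\begin{lem}\label{lem:match}
Let $\mu\le C\nu$ and $1\le p\le N/(4C)$. Draw $p$ points from $\mu$ and $N$ points from $\nu$, all independently. The least average distance of a one-to-one assignment of the first sample into the second has expectation at most $w=(2+4C\log_2N)N^{-1/d}$.
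\end{lem}

\begin{proof}
Let $J=\lfloor(\log_2N)/d\rfloor$. For $j=J,J-1,\dots,0$, match as many remaining points as possible inside each cube of level $j$. Let $p_D$ and $N_D$ be the two sample counts in a cube $D$. After level $j$, exactly $\sum_D(p_D-N_D)_+$ points of the first sample are unmatched, where the sum is over cubes of that level.

Put $v=\nu(D)$ and let $p'\sim\mathrm{Bin}(p-1,\mu(D))$ be independent of $N_D$. Then
\[
\E(p_D-N_D)_+\le p\mu(D)\,\PP(p'\ge N_D)\le pCv\,\E2^{p'}\,\E2^{-N_D}\le pCv\,e^{pCv-Nv/2}\le\frac{2pC}N .
\]
The last step uses $pC\le N/4$ and $ve^{-Nv/4}\le2/N$. A pair matched at level $j$ costs at most $2^{-j}$. The expected average cost is therefore at most
\[
2^{-J}+\sum_{j=1}^J2^{-(j-1)}\,\frac{2C\,2^{jd}}N\le(2+4CJ)N^{-1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:cost}]
For large $n$ we have $p\le N/(4C)$. Let $P_m$ be the $m$-step kernel of $\pi$. By (A1) and Kantorovich duality, $W_1(P_m(\cdot|s),P_m(\cdot|\tilde s))\le L^m|s-\tilde s|$. Optimal couplings can be chosen measurably in their marginals \citep[Corollary 5.22]{villani}.

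We define auxiliary points $G_{k,i}$ on an enlarged probability space. Set $G_{0,i}=X_{0,i}$. Given the past, including $Y_{k,i}$, the point $X_{k+1,i}$ has law $P_m(\cdot|Y_{k,i})$. Couple it optimally to a point $G_{k+1,i}$ of law $P_m(\cdot|G_{k,i})$, using fresh randomness for each $i$. By induction, $G_{k,1},\dots,G_{k,p}$ are i.i.d.\ with law $\mu_{t_k}$. They are independent of batch $k+1$, whose segment starts are i.i.d.\ with law $\nu_{t_k}$.

Let $D_k=\E\langle|X_k-G_k|\rangle$. One feasible assignment sends particle $i$ to the start that an optimal matching of the points $G_{k,\cdot}$ gives to $G_{k,i}$. By (A3) and Lemma~\ref{lem:match},
\[
\E c_k\le D_k+w .
\]
Hence $\E\langle|Y_k-G_k|\rangle\le2D_k+w$, and the coupling gives $D_{k+1}\le L^m(2D_k+w)$. Thus $D_{k+1}+w\le2L^m(D_k+w)$. Since $D_0=0$, the claim follows.
\end{proof}

\subsection{Length of the Interval}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
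Fix $H<\bar H$, and put $x_t=\sqrt{K^t/n}$ and $y_t=L^{H-t}n^{-1/d}$. If $p_t\ge1$, the expected number of accepted segments in each batch is at least $\log^2n$ and at least twice the number required. By Chernoff's bound, the run fails with probability at most $Be^{-(\log^2n)/8}$. Otherwise, Proposition~\ref{pro:cost} gives
\[
\sum_{k:\,t_k\le H}L^{H-t_k}\E c_k\le2^{\bar H/m+1}L^{H-t}w\le e^{O(\sqrt{\log n})}\,y_t .
\]
Consequently, for every $0\le t\le H+1$,
\begin{equation}\label{eq:IH}
\E|I_H|\le e^{O(\sqrt{\log n})}\min\big\{1,\ x_t+\one\{t\le H\}\,y_t\big\}.
\end{equation}
This also holds when $p_t=0$, because then $x_t\ge e^{-O(\sqrt{\log n})}$.

If $\varphi\ge1/2$, then $\gamma\sqrt K\le1$. We take $t=H+1$ and obtain $\gamma^Hx_t\lesssim n^{-1/2}$.

Suppose $\varphi<1/2$, and put $\bar\theta=\min\{\theta,1-2\varphi\}$. Let $t$ be the first index in $\{0,\dots,H\}$ with $y_t\le x_t$, or $t=H+1$ if there is none. The minimum in \eqref{eq:IH} is at most $2\min\{1,x_t\}$. If $t=0$, this is at most $2n^{-1/2}$. If $t\ge1$, then $y_{t-1}>x_{t-1}$, so $y_t\ge x_t/(L\sqrt K)$. Since $\gamma=K^{-\varphi}\le L^{-\bar\theta}$ and $H-t\ge-1$,
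\[
\gamma^H=\gamma^t\gamma^{H-t}\lesssim(nx_t^2)^{-\varphi}(n^{1/d}y_t)^{-\bar\theta}\lesssim n^{-\varphi-\bar\theta/d}\,x_t^{-(2\varphi+\bar\theta)}.
\]
As $0\le2\varphi+\bar\theta\le1$, we get $\gamma^H\min\{1,x_t\}\lesssim n^{-\varphi-\bar\theta/d}$.

In every case $\gamma^H\E|I_H|\le n^{-\alpha}e^{O(\sqrt{\log n})}$. Sum over the $O(\log n)$ values of $H$ and add the tail, which is $O(n^{-1/2})$.
\end{proof}

\section{Proofs for Noise-Free Systems}\label{app:det}

We prove Proposition~\ref{pro:adapt}, which contains the upper bound of Theorem~\ref{thm:det}. The estimator is a truncated doubly robust estimator \citep{jiang,thomas16}. Call a transition \emph{on-target} if its action is $\pi(s)$. Of the $B$ batches, we use one for fitting, one for evaluation, one for calibration, and one to estimate $1/e$ at each time $u<\bar H$.

\subsection{The Fitted Model}

Take the on-target transitions of the fitting batch at times less than $\bar H$. Extend the observed values of $T$ and $r$ to maps $\hat T:\mathcal S\to\mathcal S$ and $\hat r:\mathcal S\to[0,1]$, using their empirical Lipschitz constants. Use constant maps if there are no such transitions. Define
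\[
\hat V(s)=\sum_{t\ge0}\gamma^t\hat r(\hat T^ts),\qquad
\rho(s)=r(s)+\gamma\hat V(Ts)-\hat V(s),\qquad
\mathcal E^2=\sum_{t<\bar H}\nu_t(\rho^2).
\]
Here $\nu(f)$ denotes $\int f\,d\nu$. We have $|\rho|\le1/(1-\gamma)$, and $\rho(s)$ is observed at every on-target transition from $s$. Telescoping gives
\begin{equation}\label{eq:tel}
R^\pi=\mu_0(\hat V)+\sum_{t\ge0}\gamma^t\mu_t(\rho).
\end{equation}

\begin{lem}\label{lem:fit}
Under (A1) and (A2), $\E\,\mathcal E^2\le n^{o(1)}(n^{-2\theta_1/d}+n^{-1})$.
\end{lem}

\begin{proof}
The empirical constants are at most $L$ and $1$. Since $\gamma L^{\theta_1}\le1$,
\[
|\hat V(s)-\hat V(\tilde s)|\le\sum_t\gamma^t\min\{1,L^t|s-\tilde s|\}\le\bar H|s-\tilde s|^{\theta_1}+O(n^{-1/2}).
\]
Let $\Delta(s)$ be the distance from $s$ to the states used in the fit, with $\Delta=1$ if there are none. Then $|r-\hat r|\le2\Delta$ and $|T-\hat T|\le2L\Delta$. From $\rho=r-\hat r+\gamma(\hat V\circ T-\hat V\circ\hat T)$ we get $|\rho|\lesssim\bar H\Delta^{\theta_1}+n^{-1/2}$.

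For $t<\bar H$ and an independent $s\sim\nu_t$, summing over cubes $D$ of level $j$ gives
\[
\PP(\Delta(s)>2^{-j})\le\sum_D\nu_t(D)e^{-n'\nu_t(D)/K}\le K2^{jd}/n'.
\]
Summing over levels with $2^{jd}\le n$ gives $\E\Delta(s)^{2\theta_1}\le n^{o(1)}(n^{-2\theta_1/d}+n^{-1})$.
\end{proof}

\subsection{The Correction}

Put $\psi=\min\{1/2,\varphi,\kappa/d\}$. Let $t_*=0$ if $\kappa=0$, and $t_*=\min\{\bar H,\lceil\log_Kn\rceil\}$ otherwise. Let $\hat R$ be the average over the evaluation batch of
\[
\hat V(s_0)+\sum_{t<t_*}\gamma^tW_t\,\rho(s_t),\qquad W_t=\prod_{u\le t}\one\{a_u=\pi(s_u)\}\,g_u(s_u).
\]
If $\kappa=\infty$, take $g_u=1/e$. If $0<\kappa\le1$, construct $g_u$ from time $u$ of its own batch, as follows. For a cube $D$, let $N_D$ count the states in $D$, and let $A_D$ count those at which the action was on-target. Consider the levels $\lceil\sqrt{\log n}\,\rceil\le j\le\lfloor(\log_2n)/d\rfloor$. Let $D(s)$ be the smallest cube at these levels that contains $s$ and has $N_D\ge\log^4n$. Set
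\[
g_u(s)=X_{D(s)},\qquad X_D=\frac{N_D+1}{A_D+1},
\]
and set $g_u(s)=0$ if there is no such cube.

\begin{lem}\label{lem:oracle}
There is a deterministic sequence $\Lambda_n=n^{o(1)}$, not depending on $L$, with the following property. Even without (A1), conditionally on $\hat V$, with probability at least $1-\delta/2$,
\[
|\hat R-R^\pi|\le\Lambda_n\big(n^{-1/2}+\mathcal E\,n^{-\psi}\big).
\]
\end{lem}

\begin{proof}
By increasing $\Lambda_n$ for small $n$, we may assume that $n$ is large.

\emph{Truncation.} By (A3), $\mu_t(\rho^2)\le C\mathcal E^2$ for $t<\bar H$. The terms of \eqref{eq:tel} with $t\ge t_*$ therefore sum to $O(\gamma^{t_*}\mathcal E+n^{-1/2})$, and $\gamma^{t_*}\le n^{-\psi}$. The average of $\hat V(s_0)$ has standard deviation $O(1/\sqrt{n'})$. This settles the case $\kappa=0$.

\emph{Evaluation noise.} Write $z_u=eg_u$. Suppose that
\begin{equation}\label{eq:z}
0\le z_u(s)\le1+O(1/\log n)\quad\text{for all }s\text{ and all }u<t_* .
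\end{equation}
Then all products $\prod_{u\le t}z_u(s_u)$ are $O(1)$. Hence $W_t\lesssim K^t$, and
\[
\E_{\pi_b}[W_t^2\rho(s_t)^2]\lesssim K^t\,\E_{\pi_b}[W_t\rho(s_t)^2]\lesssim K^t\mathcal E^2.
\]
Given the functions $g_u$, the averaged correction has standard deviation at most a constant times
\[
\mathcal E\sum_{t<t_*}\gamma^t\sqrt{K^t/n'}\le\mathcal E\,n^{-\min\{1/2,\varphi\}+o(1)}.
\]
For $\kappa=\infty$ we have $z_u=1$, there is no further bias, and Chebyshev's inequality finishes the proof.

\emph{Estimated weights.} Let $0<\kappa\le1$. There are $O(n\log n)$ pairs $(u,D)$. By Chernoff's and Hoeffding's bounds, the following hold for all of them with probability $1-o(1)$.
\begin{itemize}
\item[(i)] If $\nu_u(D)\ge2\log^4n/n'$, then $N_D\ge n'\nu_u(D)/2$.
\item[(ii)] If $N_D\ge\log^4n$, then $A_D/N_D$ is within $1/\log n$ of the average of $e$ over the sampled states in $D$.
\end{itemize}
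By \eqref{eq:holder}, $e$ varies by $o(1/\log n)$ on each cube considered. Thus (ii) implies \eqref{eq:z}.

Use the identity $\prod_{u\le t}z_u-1=\sum_{u\le t}(z_u-1)\prod_{v<u}z_v$. Given the weights, the bias of the correction is
\begin{equation}\label{eq:bias}
\sum_{u\le t<t_*}\gamma^t\int(z_u-1)\,\chi_{u,t}\,d\mu_u,\qquad
\chi_{u,t}(s)=\E_\pi\Big[\prod_{v<u}z_v(s_v)\,\Big|\,s_u=s\Big]\,\rho(T^{t-u}s).
\end{equation}
Fix $(u,t)$. Condition on the batches for times $v<u$, assumed to satisfy (ii), and on the time-$u$ states of the batch for time $u$, assumed to satisfy (i). Then $\chi=\chi_{u,t}$ is fixed, $\|\chi\|_\infty\lesssim1$, and $\|\chi\|_{L^2(\mu_u)}\lesssim\mathcal E$. The time-$u$ actions are conditionally independent. Let $\bar g$ be the conditional mean of $g_u$, and split
\[
z_u-1=(e\bar g-1)+e(g_u-\bar g).
\]

For the first part, recall that if $A\sim\mathrm{Bin}(k,q)$, then
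\[
\E\frac{k+1}{A+1}=\frac{1-(1-q)^{k+1}}q .
\]
The mean of $X_D$ decreases in each success probability. Comparing with the smallest and largest of these probabilities shows that $|e(s)\bar g(s)-1|\lesssim2^{-\kappa j}+1/n$ when $D(s)$ has level $j$. By (i), the cubes of level $j$ with $N_D<\log^4n$ have total $\nu_u$-mass at most $2^{jd+1}\log^4n/n'$. In particular, the states with no cube $D(s)$ have mass $n^{-1+o(1)}$. Summing over levels and using (A3),
\[
\|e\bar g-1\|_{L^2(\mu_u)}\le n^{o(1)}(n^{-\kappa/d}+n^{-1/2}).
\]
By Cauchy--Schwarz, this part contributes at most $\mathcal E\,n^{-\psi+o(1)}$.

The second part contributes $\sum_Db_D(X_D-\E X_D)$, where the sum is over cubes with $N_D\ge\log^4n$ and $|b_D|\lesssim\nu_u(D)$. On the event $A_D\ge N_D/(2K)$, the variable $X_D$ is an $O(1)$-Lipschitz function of $A_D/N_D$. The complement has probability at most $e^{-N_D/(8K)}$, and $X_D\le N_D+1$ always. Hence $\mathrm{Var}\,X_D\lesssim1/N_D$. By (i), these cubes satisfy $\nu_u(D)\le2N_D/n'$. The terms of one level are independent, so their sum has variance
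\[
\lesssim\sum_D\nu_u(D)^2/N_D\le2/n'.
\]
Apply Chebyshev's inequality with a union bound over the $O(\log^3n)$ choices of $u$, $t$ and level. With probability $1-o(1)$, \eqref{eq:bias} is at most $n^{o(1)}(n^{-1/2}+\mathcal E n^{-\psi})$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:adapt}]
For a trajectory, let $Z=\sum_{t<\bar H}\one\{a_t=\pi(s_t)\}\rho(s_t)^2$. This is observable and lies in $[0,b]$, where $b=\bar H/(1-\gamma)^2$. Given $\hat V$, we have $\mathcal E^2/K\le\E Z\le\mathcal E^2$. Let $\bar Z$ be the average of $Z$ over the calibration batch, and put
\[
\hat{\mathcal E}^2=K\big(2\bar Z+8b\log(2/\delta)/n'\big).
\]
The multiplicative Chernoff bound gives $\mathcal E\le\hat{\mathcal E}$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:oracle}, the interval
\[
\hat R\pm\Lambda_n\big(n^{-1/2}+\hat{\mathcal E}\,n^{-\psi}\big)
\]
is valid without (A1). Under (A1), Lemma~\ref{lem:fit} bounds its expected length by $n^{o(1)}(n^{-1/2}+n^{-\theta_1/d-\psi})=n^{-\alpha_\kappa+o(1)}$.
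\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Throughout, the actions are $0$ and $1$, and $\pi$ always plays $1$.

\begin{lem}\label{lem:priors}
Suppose two priors on a class give data laws within total variation $0.2$. Suppose $R^\pi\le b$ with probability at least $0.95$ under the first, and $R^\pi\ge b+\Delta$ with probability at least $0.95$ under the second. Then the minimax length is at least $\Delta/2$.
\end{lem}

\begin{proof}
Under the first prior, a valid interval meets $(-\infty,b]$ with probability at least $0.85$. It meets $[b+\Delta,\infty)$ with probability at least $0.85-0.2$. It therefore meets both with probability at least $1/2$.
\end{proof}

For a first application, let $T$ be the identity and let the reward be the first coordinate of the state. Let $\mu_0$ put mass $1/2\pm c/\sqrt n$ on $(1,\dots,1)$ and the rest on the origin, with $c$ small, and let $\pi_b=\pi$. By Pinsker's inequality and Lemma~\ref{lem:priors}, all our classes satisfy
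\begin{equation}\label{eq:half}
\Len\gtrsim n^{-1/2}.
\end{equation}

\subsection{A Lipschitz Embedding}

We need to permute states in hidden ways even when $L$ is close to one. To do so, we place states at the leaves of a tree whose automorphisms are nearly isometries.

Fix integers $\ell,j\ge0$ and $J\ge1$. Put
\[
\eta=\min\Big\{\frac14,\frac{1-1/L}2\Big\},\qquad \sigma=\frac1{2(\ell+1)},\qquad h=\frac{\eta\sigma}J,\qquad \varepsilon=h\eta^{j+1}.
\]
For a \emph{layer} $t\in\{0,\dots,\ell\}$, a \emph{cell} $c\in\{0,\dots,J-1\}^d$ and a \emph{word} $\omega\in\{0,1\}^{j+1}$, define the state
\[
x(t,c,\omega)=hc+\Big(t\sigma+h\sum_{i=1}^{j+1}\omega_i\eta^i,\ 0,\dots,0\Big).
\]
A permutation of words is a \emph{tree automorphism} if it preserves the first position at which any two words differ. Let $U=\{x\in\mathcal S:x_1\ge1/2\}$.

\begin{lem}\label{lem:embed}
Take any tree automorphisms $F_{t,c}$ and any function $y$ from layer $\ell$ to $\{0,1\}$. There is an $L$-Lipschitz map $T:\mathcal S\to\mathcal S$ that changes only the first coordinate and satisfies
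\begin{align*}
T(x(t,c,\omega))&=x(t+1,c,F_{t,c}\omega)&&\text{for }t<\ell,\\
T(x)_1&=1/2+\varepsilon y(x)&&\text{for $x$ in layer }\ell,\\
T(x)_1&=\min\{1,\ 1/2+L(x_1-1/2)\}&&\text{for }x\in U.
\end{align*}
The states $x(t,c,\omega)$ are at distance at least $\varepsilon$ from each other and from $U$.
\end{lem}

\begin{proof}
It suffices to check the first coordinate of $T$ on the stated points and then extend it. Put $\eta'=\eta/(1-\eta)$, so that $(1+\eta')/(1-\eta')=1/(1-2\eta)\le L$.

Consider two points of one layer $t<\ell$. If they share a cell and their words first differ at position $i$, their distance lies in $h\eta^i[1-\eta',1+\eta']$. If their cells are $c\ne\tilde c$, it lies in $h|c-\tilde c|\,[1-\eta',1+\eta']$. In both cases the distance of their images lies in the same range.

The first coordinates of layer $t$ lie in $[t\sigma,(t+\eta)\sigma]$. Those of its image lie in $[(t+1)\sigma,(t+1+\eta)\sigma]$, also when $t=\ell$. For points in different layers, the expansion is thus at most $(1+\eta)/(1-\eta)\le L$.

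These estimates give the separation claim, since words that differ only in the last position are at distance exactly $\varepsilon$. For two points of layer $\ell$, the first coordinates of the images differ by at most $\varepsilon$.

For $x$ in a layer and $\tilde x\in U$, we have $T(x)_1\ge x_1$, so $T(\tilde x)_1-T(x)_1\le L(\tilde x_1-x_1)$. Also $T(x)_1-T(\tilde x)_1\le\varepsilon\le|x-\tilde x|$. For two points of $U$ the bound is immediate.
\end{proof}

With the reward $r(x)=(x_1-1/2)_+$, a state with $x_1=1/2$ has value zero. A state with $x_1=1/2+\varepsilon$ has value
\begin{equation}\label{eq:V}
V_\varepsilon=\sum_{k\ge0}\gamma^k\min\{L^k\varepsilon,1/2\}\gtrsim\varepsilon^{\theta_1},
\end{equation}
as the terms $k=0$ and $k=\lceil\log_L(1/(2\varepsilon))\rceil$ show.

\subsection{Hidden Parities}

Let $1\le\ell=O(\log n)$, $J=\lceil n^{1/d}\rceil$ and $M=J^d$. Choose $j$ so that $G=2^j$ lies in $(\ell,2\ell]$. Then
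\[
n^{-1/d}(\log n)^{-O(1)}\le\varepsilon\le n^{-1/d}.
\]
Write a word as $(z,b)$. Its first $j$ letters encode $z\in\mathbb Z/G\mathbb Z$, least significant digit first, and $b$ is its last letter. Call $(c,z)$ a \emph{track}. Given hidden bits $\xi_{t,c,z}$, the actions in layer $t<\ell$ act by
\[
\text{action }1:\ (z,b)\mapsto(z,\,b\oplus\xi_{t,c,z}),\qquad\quad
\text{action }0:\ (z,b)\mapsto(z+1,\,b).
\]
Both are tree automorphisms, so Lemma~\ref{lem:embed} applies to each action. In layer $\ell$ and in $U$, the two actions have the same effect.

The behavior policy plays $1$ with probability $1/K$ in every state. The initial state lies in layer $0$, on a uniformly random track, and has $b=1$ with probability $q=C/(1+C)$.

Condition (A2) is clear. Each action is a bijection between consecutive layers, and both policies are state-independent. Hence, under either policy, every point of layer $t$ has mass between $(1-q)/(MG)$ and $q/(MG)$ at time $t$. This gives $\nu_t/C\le\mu_t\le C\nu_t$ for $t\le\ell$. The inequalities persist afterward because the two actions agree. So (A3) holds.

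The initial states and the action sequences determine which tracks the trajectories visit, independently of $\xi$. For $t<\ell$, say that $\xi_{t,c,z}$ is \emph{revealed} if some trajectory plays $1$ on track $(c,z)$ at time $t$. Say that a track is \emph{complete} if all $\ell$ of these bits on it are revealed.

\begin{lem}\label{lem:complete}
The expected number of complete tracks is at most $3nK^{-\ell}$. The expected number of trajectories that are on a complete track at time $\ell$ is at most $3(\ell+1)nK^{-\ell}$.
\end{lem}

\begin{proof}
Fix a track and put $\lambda=n/(MG)\le1/\ell$. Since $G>\ell$, a trajectory that leaves the track never returns. The times at which it reveals bits of this track therefore form an interval. If the track is complete, we can partition $\{0,\dots,\ell-1\}$ into $k$ intervals and assign distinct trajectories to them, so that each trajectory is on the track at the start of its interval and plays $1$ throughout it.

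At any fixed time, a trajectory's track is uniform and independent of its later actions. A given partition and assignment therefore has this property with probability $(MG)^{-k}K^{-\ell}$. The sum of these probabilities is at most
\[
\sum_{k=1}^\ell\binom{\ell-1}{k-1}\lambda^kK^{-\ell}=\lambda(1+\lambda)^{\ell-1}K^{-\ell}\le3\lambda K^{-\ell}.
\]
Multiplying by $MG$ proves the first claim. Conditionally on any one of these events, the expected number of trajectories on the track at time $\ell$ is at most $k+\lambda\le\ell+1$. This proves the second claim.
\end{proof}

\noindent\textbf{The noise-free bound}\quad
Take $\ell=\lceil\log_K(30n)\rceil$, $y=b$ and $r(x)=(x_1-1/2)_+$. For $v\in\{0,1\}$, let prior $v$ draw the bits $\xi$ uniformly, subject to $\bigoplus_{t<\ell}\xi_{t,c,z}=v$ on every track. Then $R^\pi$ equals $q\gamma^{\ell+1}V_\varepsilon$ when $v=0$, and $(1-q)\gamma^{\ell+1}V_\varepsilon$ when $v=1$.

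The data are a function of the initial states, the actions and the revealed bits. If no track is complete, the revealed bits are independent and uniform under both priors. By Lemma~\ref{lem:complete}, the total variation between the data laws is at most $0.1$. Lemma~\ref{lem:priors} and \eqref{eq:V} give
\begin{equation}\label{eq:par}
\Len\gtrsim\gamma^\ell\varepsilon^{\theta_1}\ge n^{-\varphi-\theta_1/d}(\log n)^{-O(1)}.
\end{equation}
Since $e$ is constant, this holds for $\mathcal M$ and for every $\mathcal D_\kappa$.

\medskip\noindent\textbf{The noisy bound}\quad
Let $d\ge3$, $\ell=\lceil\log_K(n^{1-2/d}\log^2n)\rceil$ and $y=0$. Add one more hidden bit $\xi_{\ell,c,z}$ to each track. Under prior $v$, the bits are uniform subject to $\bigoplus_{t\le\ell}\xi_{t,c,z}=v$ on every track. Rewards are independent Bernoulli variables. Their mean is
\[
1/2+\varepsilon\,(b\oplus\xi_{\ell,c,z})\quad\text{in layer }\ell,
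\]
and $1/2$ in the other layers and in $U$. By the separation in Lemma~\ref{lem:embed}, this mean has a $1$-Lipschitz extension. The values of $R^\pi$ under the two priors differ by $(2q-1)\gamma^\ell\varepsilon$.

The initial states, the actions and the revealed bits with $t<\ell$ have the same joint law under both priors. Given them, the bits $\xi_{\ell,c,z}$ are independent. They are uniform on incomplete tracks and determined on complete tracks. Thus only rewards collected at time $\ell$ on complete tracks distinguish the priors. Each contributes $O(\varepsilon^2)$ to the Kullback--Leibler divergence. By Lemma~\ref{lem:complete}, the total divergence is
\[
O(\varepsilon^2\ell\,nK^{-\ell})=O(1/\log n).
\]
Pinsker's inequality and Lemma~\ref{lem:priors} give
\begin{equation}\label{eq:noisy}
\Len(\mathcal M)\gtrsim\gamma^\ell\varepsilon\ge n^{-\varphi-(1-2\varphi)/d}(\log n)^{-O(1)}.
\end{equation}

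\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. If $\alpha=1/2$, the lower bound is \eqref{eq:half}. Otherwise $\varphi<1/2$. If $\theta\le1-2\varphi$, use \eqref{eq:par}. If $\theta>1-2\varphi$, then $\alpha=\varphi+(1-2\varphi)/d<1/2$ forces $d\ge3$, and we use \eqref{eq:noisy}. In each of these two constructions, $\mu_0$ is the same under both priors.
\end{proof}

\subsection{Unknown Behavior Policies}

Here we correlate the outcome with the behavior policy, as \citet{robins} do in one-step problems. We hide the correlation by the standard device of matching moments of Poisson mixtures \citep[see][]{wu}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
By Proposition~\ref{pro:adapt}, \eqref{eq:half} and \eqref{eq:par}, it remains to prove $\Len(\mathcal D_\kappa)\ge n^{-(\theta_1+\kappa)/d-o(1)}$ when $(\theta_1+\kappa)/d<1/2$.

\emph{The problems.} Fix $\tau>0$ and an integer $k>1+1/\tau$. Use Lemma~\ref{lem:embed} with $\ell=j=0$ and $M=J^d\asymp n^{1+\tau}$, so that $h\asymp\varepsilon\asymp M^{-1/d}$. Take $r(x)=(x_1-1/2)_+$, and put
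\[
u=\Big(1-\frac1{\min\{K,C\}}\Big)h^\kappa .
\]
Each cell $c$ has parameters $f_c\in[1,2]$, $e_c\in\{1-u,1\}$ and $y_c\in\{0,1\}$. The initial state is $x(0,c,0)$ with probability proportional to $f_c$. There the behavior policy plays $1$ with probability $e_c$. Action $1$ moves the first coordinate to $1/2+\varepsilon y_c$, and action $0$ moves it to $1/2$. On $U$ we set $e=1$.

The initial states are at distance at least $h$ from each other and from $U$. So $e$ extends to a function with values in $[1-u,1]$ that satisfies \eqref{eq:holder}. Since $1-u\ge\max\{1/K,1/C\}$, conditions (A2) and (A3) hold.

\emph{The priors.} Let $f$ be uniform on $k$ distinct points of $[1,2]$. By invertibility of the Vandermonde matrix, there is a function $a$ with $|a|\le1/2$ such that
\[
\E[a(f)f]>0,\qquad \E[a(f)f^i]=0\quad(2\le i\le k).
\]
Let $e$ be uniform on $\{1-u,1\}$ and independent of $f$. Define $\beta(1-u)=1$ and $\beta(1)=-(1-u)$. Then $\E[\beta(e)e]=0$ and $\E\beta(e)=u/2$. Put $\lambda=2n/M$, which tends to zero, and
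\[
\zeta(f,e)=\exp(\lambda f)\,a(f)\,\beta(e).
\]
For large $n$ we have $|\zeta|\le1$. Under prior $\pm$, the triples $(f_c,e_c,y_c)$ are i.i.d., with $(f_c,e_c)$ distributed as $(f,e)$ and $\PP(y_c=1\mid f_c,e_c)=(1\pm\zeta(f_c,e_c))/2$.

\emph{Indistinguishability.} Suppose that cell $c$ starts an independent $\mathrm{Poisson}(\lambda f_c)$ number of trajectories. The total is at least $n$ except with probability $e^{-\Omega(n)}$. Given the total, the trajectories in random order are i.i.d. Apply a valid interval to the first $n$ of them, and return $[0,1/(1-\gamma)]$ if there are too few. This keeps it valid and adds at most $e^{-\Omega(n)}$ to its expected length. So it suffices to treat this Poisson experiment.

Cell $c$ reveals the numbers $i_1$ and $i_0$ of trajectories with first action $1$ and $0$. It also reveals $y_c$ if $i_1\ge1$. Outcomes with $i_1=0$ have the same probability under both priors. For $i_1\ge1$, the difference of the probabilities is a multiple of
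\[
\E\big[a(f)f^{i_0+i_1}\big]\cdot\E\big[\beta(e)\,e^{i_1}(1-e)^{i_0}\big].
\]
The second factor vanishes if $i_0+i_1=1$, and the first vanishes if $2\le i_0+i_1\le k$. The total variation over all cells is therefore at most $M(2\lambda)^{k+1}=O(n^{1-k\tau})=o(1)$.

\emph{Separation.} We have
\[
R^\pi-\frac{\gamma V_\varepsilon}2=\gamma V_\varepsilon\,\frac{M^{-1}\sum_cf_c(y_c-1/2)}{M^{-1}\sum_cf_c}.
\]
The denominator lies in $[1,2]$. The numerator has standard deviation $O(M^{-1/2})$ and mean
\[
\pm\tfrac12\E[f\zeta]=\pm\tfrac u4\big(\E[a(f)f]+o(1)\big).
\]
Since $\kappa<d/2$, we have $u\asymp M^{-\kappa/d}\gg M^{-1/2}$. Lemma~\ref{lem:priors} and \eqref{eq:V} now give
\[
\Len(\mathcal D_\kappa)\ge c_\tau\,n^{-(1+\tau)(\theta_1+\kappa)/d}
\]
for some $c_\tau>0$ and all large $n$. As $\tau>0$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
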